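# How Far Must an Interior-Point Warm Start Retreat?

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a linear program is perturbed, an interior-point warm start usually retreats to an iterate with larger complementarity products. We determine the worst-case depth of this retreat for strategies that keep the variables nonnegative and preserve the equations whose data have not changed. Let $\mathcal C$ be the condition number of the data $d$, let $\delta_A,\delta_b,\delta_c$ be the relative perturbations, and put $\Gamma=\mathcal C^2(\delta_b+\delta_c)+\mathcal C^3\delta_A$. We construct instances with $n$ variables, and with $\mathcal C$ of any prescribed order at least $n^2$, on which every such strategy with $k\le 2^{n/2-10}$ linear steps passes through a product of size $\Omega(\Gamma\|d\|/k^2)$. Only one data entry is perturbed. Repeated Newton corrections match this bound whenever $\Gamma\le 1/200$ and the initial duality gap is at most $\|d\|$. We also obtain matching iteration bounds for strategies whose products stay within a constant factor of one another, and the exact condition-number exponents of the least-squares correction.

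**Key words.** warm start, reoptimization, interior-point methods, condition number, lower bounds

**AMS subject classifications.** 90C51, 90C05, 90C31

## 1. Introduction

This paper concerns the accuracy that must be given up when an interior-point method is restarted on a perturbed linear program. Yıldırım and Wright [18] restart by choosing a stored iterate and applying one correction to it. With constants suppressed, they show that a least-squares correction succeeds when the duality measure $\mu$ of the iterate satisfies
$$\mu/\|d\|\gtrsim \mathcal C^2\delta_c+\mathcal C^3\delta_b+\mathcal C^5\delta_A .$$
For the Newton correction of [17], their threshold has the powers $\mathcal C^2$ for $b,c$ and $\mathcal C^4$ for $A$, together with a second condition measure $\chi$ of the constraint matrix. These conditions are sufficient. They leave open which powers are needed, and whether a strategy with more steps could avoid retreating.

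We answer both questions for the class of strategies defined in section 3. For small perturbations, the worst-case level required by a $k$-step strategy is of order
$$\|d\|\,\frac{\mathcal C^2(\delta_b+\delta_c)+\mathcal C^3\delta_A}{k^2}.$$
The lower bound permits arbitrary directions and step lengths, assumes no neighborhood of the central path, and holds until $k$ is exponential in the dimension. In particular, refusing to retreat can cost exponentially many steps on an instance with polynomial condition number. The upper bound shows that the Newton correction is worst-case optimal among one-step strategies, and that $\chi$ is not needed.

Gondzio and Grothey [7] already absorb a perturbation in several Newton steps, under sufficient conditions stated in a scaled norm. Other approaches modify the final iterate [4, 14]. We know of no earlier lower bound matching the thresholds of [18]; Harish [8] recently raised the question of lower bounds in a related conic setting. Murty [9] showed that exact parametric solution paths can have exponentially many pieces. Giesen et al. [6] proved a $\Theta(\epsilon^{-1/2})$ bound for approximating a solution path by a finite set of solutions. Our lower bound must also exclude shortcuts along line segments through approximate solutions.

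Our norm estimates follow Renegar [13] and Nunez and Freund [12]. The powers $2,2,3$ are also implicit in the bound of [13] on the change in optimal value. The upper bound uses a discrete form of the Cauchy–Schwarz estimate for path lengths in Nesterov and Nemirovski [11]. The instances use the sawtooth description of a parabola [16, 2], a relative of the folding construction of Ben-Tal and Nemirovski [3]. Counting line segments is the method of Allamigeon et al. [1]. Repeating a constraint to steer the central path is due to Deza, Nematollahi, and Terlaky [5], and it gave nearly tight cold-start bounds in [10]. The main new ingredient is Proposition 5.3, a rigidity property of approximately complementary foldings whose constant does not depend on the number of folds.

Section 2 collects bounds on feasible points. Section 3 defines the strategies and states the theorems. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats the least-squares correction, and section 7 concludes.

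## 2. Preliminaries: Conditioning and bounds on feasible points

An instance $d=(A,b,c)$ is the program $\min\{c^Tx: Ax=b,\ x\ge0\}$ with $x\in\mathbb R^n$, together with its dual. A point $(x,y,s)$ is *feasible* if $(x,s)\ge 0$ and
$$Ax=b,\qquad A^Ty+s=c. \tag{2.1}$$
It is *strictly feasible* if also $(x,s)>0$. Products, quotients, and square roots of vectors are componentwise, $e$ is the vector of ones, and $\mu=x^Ts/n$. The neighborhood $\mathcal N_2(\theta)$ consists of the strictly feasible points with $\|xs-\mu e\|\le\theta\mu$.

Norms are Euclidean, and $\|d\|=\max(\|A\|,\|b\|,\|c\|)$. Let $\rho(d)$ be the distance from $d$ to the instances with no strictly feasible point. We assume $\rho(d)>0$, so that $A$ has full row rank, and set $\mathcal C=\mathcal C(d)=\|d\|/\rho(d)\ge1$. For a perturbation $\Delta d=(\Delta A,\Delta b,\Delta c)$, let
$$\delta_A=\frac{\|\Delta A\|}{\|d\|},\quad \delta_b=\frac{\|\Delta b\|}{\|d\|},\quad \delta_c=\frac{\|\Delta c\|}{\|d\|},\qquad \Gamma=\mathcal C^2(\delta_b+\delta_c)+\mathcal C^3\delta_A .$$

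The next lemma says that $\|x\|$ and $\|y\|$ cannot both be of order $\mathcal C^2$. This is the source of the exponent $3$.

**Lemma 2.1.** *Let $C\ge1$. Let $(x,y,s)$ and $(x',y',s')$ be feasible for two instances, each of norm at most $2$ and with $\rho\ge 1/(2C)$. Suppose that both duality gaps are at most $2$, and let $\varphi,\varphi'$ be the primal objective values. Then*
$$\|x\|,\|y\|\le 24C^2,\qquad \|x\|\,\|y'\|\le 48C^3\,(2+|\varphi-\varphi'|).$$

*Proof.* We first recall the bounds of [13] for a feasible point of any instance:
$$\rho\|x\|\le\max(\|b\|,c^Tx),\qquad \rho\|y\|\le\max(\|c\|,-b^Ty).$$
For the first, the perturbation $\Delta A=-bx^T/\|x\|^2$, $\Delta c=-(c^Tx)_+x/\|x\|^2$ destroys strict dual feasibility. For the second, $\Delta A=-yc^T/\|y\|^2$, $\Delta b=ty/\|y\|^2$ destroys primal feasibility for every $t>(-b^Ty)_+$.

Hence $\|x\|\le 2C(2+\varphi_+)$ and $\|y\|\le 2C(2+\varphi_-)$, where $\varphi_\pm=\max(\pm\varphi,0)$. If $\varphi\ge0$, then $\|y\|\le4C$ and $\varphi\le 2+b^Ty\le10C$. If $\varphi\le0$, then $\|x\|\le4C$ and $|\varphi|\le8C$. This proves the first claim. The second follows because the larger of $\varphi_+$ and $\varphi'_-$ is at most $10C$, while the smaller is at most $|\varphi-\varphi'|$. ∎

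To bound $\rho$ from below we use the following observation. Suppose that $(x,y,s)$ satisfies (2.1), $AE=I$, and $\|\Delta A\|\|E\|\le\frac12$. With $t=(I+\Delta AE)^{-1}(\Delta b-\Delta Ax)$, the point
$$(x+Et,\ y,\ s+\Delta c-\Delta A^Ty),\qquad\text{where }\ \|t\|\le2\|\Delta d\|(1+\|x\|), \tag{2.2}$$
satisfies the equations of $d+\Delta d$.

## 3. Correction paths and the depth of retreat

A *correction path* is a polygonal path of points $(x,y,s)$, with $k\ge1$ segments, such that

- it starts at a feasible point of $d$ and ends at a feasible point of $d+\Delta d$;
- $(x,s)\ge0$ throughout;
- every scalar equation of (2.1) whose data are unchanged by $\Delta d$ holds throughout.

Its *height* is the largest product $x_js_j$ at any of its points.

The corrections in [18] generate correction paths. So does any method that starts at a stored feasible iterate and takes Newton steps whose feasibility right-hand sides are multiples of the current residuals. Its complementarity targets and its primal and dual step lengths may be arbitrary, subject to nonnegativity. Some requirement like the third is needed, since otherwise two segments through the componentwise minimum would join the old and new solutions at height zero.

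For the usual methods the iterates control the height. Along a Newton step with target $w$ and a common step length at most $1$, the products are $(1-\tau)xs+\tau w+\tau^2\Delta x\Delta s$. Each is bounded by the maximum of its target and its two endpoint values. For arbitrary directions, if each step retains at least a fraction $\vartheta$ of every component of $(x,s)$, the height is at most $1/\vartheta$ times the largest product at an iterate.

**Theorem 3.1.** *Let $n\ge20$, $\kappa\ge n^2$, and $\gamma\in(0,1]$, and choose one of $A,b,c$. There are an instance $d$ with $n$ variables and a perturbation of a single entry of the chosen component such that*
$$\|d\|=\sqrt2,\qquad \kappa\le\mathcal C(d)\le85\kappa,\qquad \|\Delta d\|<\rho(d),\qquad\Gamma=\Theta(\gamma), \tag{3.1}$$
*and every correction path with $k\le2^{n/2-10}$ segments has height at least*
$$10^{-5}\gamma/k^2=\Omega(\Gamma\|d\|/k^2).$$
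*The implied constants are absolute.*

**Theorem 3.2.** *Suppose that $\Gamma\le1/200$. Let $(x^0,y^0,s^0)$ be strictly feasible for $d$ with duality gap at most $\|d\|$. Put $w=x^0s^0$ and $w_{\min}=\min_jw_j$. Then at most*
$$1+300\sqrt{\Gamma\|d\|/w_{\min}}$$
*Newton steps form a correction path from this point on which $0.9w\le xs\le1.1w$. Its last point satisfies $\|xs-w\|\le w_{\min}/10$.*

Thus $k$ steps suffice once $w_{\min}>300^2\,\Gamma\|d\|/k^2$, and for well-centered iterates the two theorems agree up to a constant. When $k=1$, the step taken is exactly the Newton correction of [18, section 5].

The height is at most $2\max\mu$ when $\|xs-\mu e\|\le\mu$ along the path, and it is always at most $n\max\mu$. So on the instances of Theorem 3.1, any correction path with polynomially many segments must reach $\mu\ge\Gamma\|d\|/\mathrm{poly}(n)$. For example, take $\kappa=n^2$ and a small fixed rational $\gamma$. The entries of $d$ then have $O(n)$ bits, and a path of height at most $2^{-n}$ needs $\Omega(2^{n/2})$ segments.

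The same construction determines the total cost of reoptimization when the products remain comparable. Call a path *$\Lambda$-balanced* if $\max_jx_js_j\le\Lambda\min_jx_js_j$ at each of its points, and let
$$F(n,K)=1+\sqrt n\,\log\bigl(1+\sqrt{K/n}\bigr).$$

**Theorem 3.3.** (a) *Suppose that $\Gamma\le1/200$ and $0<\epsilon\le1/n$, and put $\mu^*=\max(\epsilon,\Gamma/n)\|d\|$. From any point of $\mathcal N_2(1/4)$ with $\mu\in[\mu^*/4,\mu^*/2]$, a $3$-balanced correction path of $O(F(n,\Gamma/\epsilon))$ Newton steps reaches $\mu\le\epsilon\|d\|$.*

(b) *Let $n,\kappa,\gamma$ be as in Theorem 3.1, let $\Lambda\ge3$, and let $2^{-n/4}\gamma\le\epsilon\le\gamma$. For each of $A,b,c$ there are an instance and a single-entry perturbation satisfying (3.1) for which every $\Lambda$-balanced correction path ending with $\mu\le\epsilon\|d\|$ has $\Omega(F(n,\Gamma/\epsilon))$ segments. The implied constant depends only on $\Lambda$.*

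## 4. Repeated Newton step correction

We assume the hypotheses of Theorem 3.2 and scale the data so that $\|d\|=1$. Put $\bar A=A+\Delta A$ and
$$r_p=\Delta b-\Delta Ax^0,\qquad r_d=\Delta c-\Delta A^Ty^0 .$$
For $t\in[0,1]$ let $d_t=(\bar A,b_t,c_t)$, where
$$b_t=b+\Delta Ax^0+tr_p,\qquad c_t=c+\Delta A^Ty^0+tr_d .$$
The initial point is feasible for $d_0$, and $d_1=d+\Delta d$. By Lemma 2.1,
$$\|d_t-d\|\le\max(\delta_b,\delta_c,24\mathcal C^2\delta_A)\le 24\Gamma/\mathcal C\le1/(2\mathcal C).$$
Hence every $d_t$ satisfies the hypotheses of that lemma with $C=\mathcal C$, and $\bar A$ has full row rank.

**Proposition 4.1.** *If $(x,y,s)$ is feasible for some $d_t$ and $x^Ts\le2$, then*
$$\Phi:=r_p^T(y-y^0)-r_d^T(x-x^0)\le1536\,\Gamma .$$

*Proof.* Let $W=\|r_p\|\max(\|y\|,\|y^0\|)+\|r_d\|\max(\|x\|,\|x^0\|)$, so that $\Phi\le2W$. With $\varphi=c_t^Tx$ and $\varphi^0=c_0^Tx^0$, we have
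$$\begin{aligned}0\le x^Ts^0&=\varphi-b_0^Ty^0-t(r_d^Tx+r_p^Ty^0),\\ 0\le s^Tx^0&=\varphi^0-b_t^Ty+t(r_d^Tx^0+r_p^Ty).\end{aligned}$$
Both gaps are at most $2$, so $|\varphi-\varphi^0|\le2+W$. Lemma 2.1 now gives
$$W\le24\mathcal C^2(\delta_b+\delta_c)+96\mathcal C^3\delta_A(4+W)\le96\Gamma(4+W).$$
Since $96\Gamma\le\frac12$, we obtain $W\le768\Gamma$. ∎

*Proof of Theorem 3.2.* We maintain a strictly feasible point of $d_t$ with
$$\|(xs-w)/\sqrt w\|\le\sqrt{w_{\min}}/10. \tag{4.1}$$
This implies $0.9w\le xs\le1.1w$. While $t<1$, we take the step defined by
$$\bar A\Delta x=\alpha r_p,\qquad \bar A^T\Delta y+\Delta s=\alpha r_d,\qquad s\Delta x+x\Delta s=w-xs \tag{4.2}$$
and replace $t$ by $t+\alpha$. The solution is affine in $\alpha$, and we may write
$$\sqrt{s/x}\,\Delta x=\alpha u+v,\qquad \sqrt{x/s}\,\Delta s=-\alpha u+v'$$
with $u,v,v'$ independent of $\alpha$. Setting $\alpha=0$ shows that $v^Tv'=0$ and $v+v'=(w-xs)/\sqrt{xs}$. By (4.1), each of $\|v\|$, $\|v'\|$, and $\|v-v'\|$ is at most $\sqrt{w_{\min}}/9$. We choose the largest $\alpha\le1-t$ with $\alpha\|u\|\le\sqrt{w_{\min}}/5$. Then
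$$\|\Delta x\Delta s\|\le\left(\tfrac15+\tfrac19\right)^2w_{\min}\le w_{\min}/10 .$$
At a fraction $\tau$ of the step, the products differ from $w$ by $(1-\tau)(xs-w)+\tau^2\Delta x\Delta s$. Hence (4.1) holds along the whole segment, positivity follows by continuity, and the new point satisfies $\|xs-w\|\le w_{\min}/10$. The unchanged equations continue to hold because the corresponding entries of $r_p$ and $r_d$ vanish.

By (4.2), the step increases $\Phi$ by exactly $-\Delta x^T\Delta s/\alpha$. If it does not reach $t=1$, then $\alpha\|u\|=\sqrt{w_{\min}}/5$, and
$$-\Delta x^T\Delta s=\alpha^2\|u\|^2+\alpha u^T(v-v')\ge\tfrac15\left(\tfrac15-\tfrac19\right)w_{\min}\ge w_{\min}/57 .$$
Suppose that the first $j$ steps do not reach $t=1$. Since $\sum_{i\le j}\alpha_i\le1$, Proposition 4.1 and the Cauchy–Schwarz inequality give
$$1536\,\Gamma\ge\frac{w_{\min}}{57}\sum_{i\le j}\frac1{\alpha_i}\ge\frac{w_{\min}\,j^2}{57}.$$
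Thus $j\le300\sqrt{\Gamma/w_{\min}}$. ∎

*Proof of Theorem 3.3(a).* Theorem 3.2 uses $O(1+\sqrt{\min(n,\Gamma/\epsilon)})$ steps. It ends with $\mu\le\mu^*$, in the neighborhood $\mathcal N_2(0.4)$ of the perturbed instance, since $(0.25+0.1)/0.9<0.4$. If $\Gamma/\epsilon>n$, we continue with the short-step method. Its segments stay in $\mathcal N_2(0.4)$, and each multiplies $\mu$ by $1-0.4/\sqrt n$ [15, Chapter 5]. It needs $O(1+\sqrt n\log(\Gamma/(n\epsilon)))$ steps. Both phases are $3$-balanced. ∎

## 5. Lower bounds

In our instances, small complementarity products force one variable to follow a sawtooth function of another. Products of size $h$ resolve teeth of width about $\sqrt h$, and a line segment can follow only a bounded number of teeth.

### 5.1. Folding sequences

For $p=(p_0,\dots,p_r)$ write $\hat p_i=p_{i-1}-2^{-i}$. Call $p$ a *folding sequence* if $p_0\ge0$ and $p_i\ge|\hat p_i|$ for $1\le i\le r$. From $p_{l+1}\ge2^{-l-1}-p_l$ and $p_i\ge p_{i-1}-2^{-i}$ we obtain
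$$p_l+p_i\ge2^{-i}\qquad(l<i). \tag{5.1}$$
Two folding sequences $p,q$ are *$h$-complementary* if, for all $i$,
$$(p_i-\hat p_i)(q_i+\hat q_i)\le h,\qquad (p_i+\hat p_i)(q_i-\hat q_i)\le h .$$
This relation is symmetric in $p$ and $q$. It implies
$$q_i(p_i-\hat p_i)\le h\ \text{ if }\hat q_i\ge0,\qquad q_i(p_i+\hat p_i)\le h\ \text{ if }\hat q_i\le0 . \tag{5.2}$$

In the next two lemmas, $p$ and $q$ are $h$-complementary, $1\le J\le r$, and $h\le4^{-J-1}$.

**Lemma 5.1.** *If $0\le l<J$ and $q_l\le2^{-J-1}$, then $p_l\le2^{1-J}$.*

*Proof.* By (5.1), $q_i\ge2^{-i-1}$ for $l<i\le J$. Thus $\hat q_i\ge0$ for $l+2\le i\le J$, while $\hat q_{l+1}\le0$. By (5.2),
$$p_{l+1}+p_l-2^{-l-1}\le2^{l+2}h,\qquad p_i-p_{i-1}+2^{-i}\le2^{i+1}h\quad(l+2\le i\le J).$$
Adding these inequalities gives $p_l+p_J-2^{-J}\le2^{J+2}h\le2^{-J}$. ∎

Taking $l=0$ and the largest $J$ with $2^{-J-1}\ge P$, we find that
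$$2^{-r-1}\le P\le\tfrac14,\quad h\le P^2,\quad q_0\le P\quad\Longrightarrow\quad p_0\le8P . \tag{5.3}$$
The same holds with $p$ and $q$ interchanged.

**Lemma 5.2.** $\sum_{i=1}^{J-1}(p_i-|\hat p_i|)<3\cdot2^{-J}$.

*Proof.* By (5.2), $q_i(p_i-|\hat p_i|)\le h$. Call $i\in\{1,\dots,J-1\}$ *small* if $q_i<2^{-i-1}$. If $i$ is not small, put $i'=i$. If $i$ is small but is not the last small index, let $i'$ be the next small index. In both cases $q_i\ge2^{-i'-1}$; in the second case this follows from (5.1). The map $i\mapsto i'$ is injective, so these indices contribute at most
$$h\sum_{i'<J}2^{i'+1}\le2^{J+1}h\le2^{-J-1}.$$
Only the last small index $l$ remains, if there is one. If $q_l>2^{-J-1}$, it contributes at most $2^{J+1}h\le 2^{-J-1}$. Otherwise it contributes at most $p_l\le2^{1-J}$, by Lemma 5.1. ∎

**Proposition 5.3.** *Let $h\ge4^{-r-1}$. Suppose that every point $p$ of a line segment is $h$-complementary to some folding sequence. Then the values in $[0,1]$ that $p_0$ takes on the segment form an interval of length at most $96\sqrt h$.*

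*Proof.* We may assume $h\le4^{-5}$. Let $J$ be the largest integer with $h\le4^{-J-1}$. Then $4\le J\le r$ and $2^{-J}<4\sqrt h$. Put $j=J-3$.

Define $T_0(t)=t$ and $T_i(t)=|T_{i-1}(t)-2^{-i}|$. By induction, for $t\in[0,1]$ and $i\ge1$, $T_i(t)$ is the distance from $t$ to the nearest odd multiple of $2^{-i}$. Each fold is $1$-Lipschitz, so Lemma 5.2 gives
$$|p_j-T_j(p_0)|<3\cdot2^{-J}<2^{-j-1}.$$
At consecutive multiples of $2^{-j}$, the function $T_j$ alternates between $0$ and $2^{-j}$. Hence $p_j-2^{-j-1}$ alternates in sign there. An affine function cannot change sign twice, so the interval contains at most two such multiples. Its length is therefore less than $3\cdot2^{-j}<96\sqrt h$. ∎

### 5.2. The instances

Let $r,N\ge1$ with $n=2r+N+4\ge20$. Let $\kappa\ge n^2$ and $\gamma\in(0,1]$, and set $\eta=1/\kappa$ and $R=\kappa/(3\gamma)$. In the variables $p_0,\dots,p_r,g$, consider the program
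$$\min\ f+3g,\qquad\text{where } f=\sum_{i=0}^r2^{-i}(p_i+1-2^{-i}), \tag{5.4}$$
subject to the following $n$ inequalities.

| Inequality | Multiplier |
|---|---|
| $u_i:=p_i-\hat p_i\ge0$, $\ 1\le i\le r$ | $\alpha_i$ |
| $v_i:=p_i+\hat p_i\ge0$, $\ 1\le i\le r$ | $\beta_i$ |
| $p_0+g-1\ge0$ (the *link*) | $\lambda_0$ |
| $p_0\ge0$, repeated $N$ times | $\lambda_1,\dots,\lambda_N$ |
| $f\ge0,\quad g\ge0,\quad R-g\ge0$ | $\nu,\ \pi,\ \pi'$ |

With $\lambda=\sum_{j=0}^N\lambda_j$ and $\alpha_{r+1}=\beta_{r+1}=0$, the dual equations are
$$\lambda-(\alpha_1-\beta_1)=1-\nu, \tag{5.5a}$$
$$\alpha_i+\beta_i-(\alpha_{i+1}-\beta_{i+1})=(1-\nu)2^{-i}\qquad(1\le i\le r), \tag{5.5b}$$
$$\lambda_0+\pi-\pi'=3. \tag{5.5c}$$

The link holds $p_0$ near $1$, and the perturbation will release it. We choose coordinates in which this takes a very small change of the data. Let $\omega_l=\sum_{i=l}^r2^{-i}$, so that $f=\omega_0p_0+\sum_{l\ge1}\omega_lu_l$. Define
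$$z_0=\gamma f,\qquad z_i=\gamma\omega_iu_i\quad(1\le i\le r),\qquad z_{r+1}=3\gamma(R-g),$$
and abbreviate $\zeta=z_0-\sum_{i=1}^rz_i=\gamma\omega_0p_0$. This change of variables is invertible. The coordinates $z_0,\dots,z_r$ depend only on $p$, and $z_{r+1}$ depends only on $g$.

The inequalities other than $z\ge0$ say that the following quantities are nonnegative:
$$\begin{aligned}
\gamma\omega_iv_i/n&=\frac1n\Bigl(z_i+\sum_{1\le l<i}\frac{2\omega_i}{\omega_l}z_l+\frac{2\omega_i}{\omega_0}\zeta-\gamma\omega_i(2-2^{1-i})\Bigr),\\
\gamma\omega_0p_0/n&=\zeta/n\qquad(N\text{ times}),\\
3\gamma\eta^2(p_0+g-1)&=\eta-3\gamma\eta^2+(3\eta^2/\omega_0)\zeta-\eta^2z_{r+1},\\
3\gamma\eta\, g&=1-\eta z_{r+1}.
\end{aligned}$$
Collect them in a vector $\ell=\ell^0+Mz$. Up to an additive constant, $\gamma(f+3g)$ equals $a^Tz:=z_0-z_{r+1}$. We use two standard forms, which are dual to each other:
$$\min\{a^Tz:\ -Mz+\ell=\ell^0,\ (z,\ell)\ge0\}, \tag{5.6}$$
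$$\min\{(\ell^0)^T\psi:\ \sigma+M^T\psi=a,\ (\sigma,\psi)\ge0\}. \tag{5.7}$$
In (5.6) we have $x=(z,\ell)$, $s=(\sigma,\psi)$, and $y=-\psi$. In (5.7) the roles of $x$ and $s$ are exchanged, and $y=-z$. The three perturbations are as follows.

- For $b$, use (5.6) and add $3\gamma\eta^2$ to the link entry of $\ell^0$. The link becomes $p_0+g\ge0$.
- For $c$, make the same change in (5.7).
- For $A$, use (5.6) and add $3\gamma\eta^3=\eta^2/R$ to the entry of $M$ in the link row and the column of $z_{r+1}$. The link becomes $p_0+(1-1/R)g\ge0$.

**Proposition 5.4.** *In all three cases, (3.1) holds.*

*Proof.* Since $\omega_l\ge2\omega_{l+1}$, every entry of $M$ lies in $[-1/n,1/n]$. The two dimensions of $M$ sum to $n$, so $\|M\|\le\frac12$. One entry of $\ell^0$ equals $1$, and the others are at most $2/n$ in absolute value. As $\|a\|=\sqrt2$, we have $\|d\|=\sqrt2$.

Take $z_i=2\omega_i+1/n$ for $1\le i\le r$, and $\zeta=z_{r+1}=1$. Every component of $(z,\ell)$ is then at least $\eta/2$. Also $\|z\|\le11$ and $\|\ell\|\le7$, so $\|(z,\ell)\|\le14$.

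Next let $\psi^*$ equal $n/2$ on one of the rows $\zeta/n$, equal $2\kappa$ on the row $1-\eta z_{r+1}$, and vanish elsewhere. Then $a-M^T\psi^*=(\frac12,\dots,\frac12,1)$. For $\psi=\psi^*+e/4$, every component of $(\sigma,\psi)$ is at least $\frac14$, and $\|(\sigma,\psi)\|\le3\kappa$.

Both constraint matrices contain an identity block, so (2.2) applies with $\|E\|=1$. It gives a strictly feasible point whenever $\|\Delta d\|<\eta/60$. Conversely, replacing the last column of $M$ by zero forces $\sigma_{r+1}=-1$. Thus $\eta/60\le\rho(d)\le\sqrt2\,\eta$, and $\kappa\le\mathcal C\le85\kappa$. The remaining claims follow because $\|\Delta d\|$ equals $3\gamma\eta^2$ for $b$ and $c$, and $3\gamma\eta^3$ for $A$. ∎

### 5.3. Counting segments

After the scaling is undone, each pair $(x_j,s_j)$ becomes the slack variable and the multiplier of one inequality of (5.4). Their product is $x_js_j/\gamma$. On a correction path only two equations can fail: the one that defines the slack variable of the link, and (5.5c).

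**Lemma 5.5.** *At a point of a correction path, let $H=\max_jx_js_j/\gamma$.*

(i) *The sequence $p$ is folding, and $\lambda\le2$.*

(ii) *If $H\le\frac18$, then $p$ is $2H$-complementary to a folding sequence $q$ with $q_0\le\lambda\le2q_0$.*

(iii) *At the first point, $p_0\ge1-H$. At the last point, $p_0\lambda\le(N+1)H$.*

*Proof.* (i) The quantities $u_i$, $v_i$, and $p_0$ are nonnegative. Equations (5.5a) and (5.5b) give $\lambda\le\sum_{i=0}^r2^{-i}\le2$.

(ii) The term $i=1$ in (5.4) shows that $f\ge\frac14$. Hence $\nu\le4H\le\frac12$. Put
$$q_0=\frac{\lambda}{2(1-\nu)},\qquad q_i=\frac{\alpha_i+\beta_i}{2(1-\nu)}.$$
By (5.5a) and (5.5b), $q_i+\hat q_i=\alpha_i/(1-\nu)$ and $q_i-\hat q_i=\beta_i/(1-\nu)$. The claim follows from $u_i\alpha_i\le H$ and $v_i\beta_i\le H$.

(iii) At the first point, (5.5c) gives $\pi\ge3-\lambda\ge1$. Thus $g\le H$, and the link gives $p_0\ge1-H$. At the last point, each of the $N+1$ inequalities with multipliers $\lambda_j$ has slack at least $p_0$. ∎

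*Proof of Theorem 3.1.* Choose $N\in\{1,2\}$ with the parity of $n$, so that $r\ge n/2-3$. Let the path have height $\gamma H$. If $H>2^{-11}$ there is nothing to prove, so assume $H\le2^{-11}$.

The path starts with $p_0\ge\frac34$. It ends with $p_0\le\frac14$: if $q_0\le\frac1{32}$ this follows from (5.3), and otherwise $p_0\le96H$ by Lemma 5.5(iii). Hence $p_0$ takes every value in $[\frac14,\frac34]$, and Proposition 5.3 gives
$$96\,k\,\max\bigl(\sqrt{2H},\,2^{-r-1}\bigr)\ge\tfrac12 .$$
Since $k\le2^{r-7}$, we have $96k\,2^{-r-1}<\frac12$. Therefore $H\ge1/(2\cdot192^2k^2)\ge10^{-5}/k^2$. ∎

*Proof of Theorem 3.3(b).* Put $K=\gamma/\epsilon$. As $\Gamma=\Theta(\gamma)$, it suffices to prove that $k=\Omega(F(n,K))$. Let $N$ be the largest integer with the parity of $n$ such that
$$N\le\min\bigl(n/2,\ K/(10^5\Lambda)\bigr).$$
Suppose first that $N<1088^2\Lambda$. Since $K\le2^{n/4}$, the number $K$ is then bounded in terms of $\Lambda$. So is $F(n,K)$, and the instance of Theorem 3.1 suffices.

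Otherwise we use this $N$, so that $r\ge n/4-2$. Put $P=\sqrt{3\Lambda N/K}$. Then $P\le\frac1{128}$ and $P^2/N\ge4^{-r-1}$.

At every point of the path, balance applied to the $N$ repeated inequalities gives
$$NH/\Lambda\le p_0\lambda . \tag{5.8}$$
Thus $2H\le\Lambda/N\le\frac1{16}$ wherever $p_0\le\frac14$. By Lemma 5.5(iii), the path must start with $p_0>\frac14$. At its end, $2H\le3\Lambda/K=P^2/N$, and so $p_0q_0\le P^2$. Together with (5.3), this gives $p_0\le8P$. Hence $p_0$ takes every value in $I=[8P,\frac14]$.

Consider a point with $p_0\in I$, and put $h=2H$. The symmetric form of (5.3) gives $q_0\le8\max(p_0,\sqrt h)$. Then (5.8) gives
$$h\le(32\Lambda/N)\,p_0\max(p_0,\sqrt h).$$
Since $32\Lambda\le N$, it follows that $h\le32\Lambda p_0^2/N$.

Suppose that one segment covers $[t,t']\subseteq I$. Proposition 5.3, applied to that part of the segment, gives $t'-t\le544\sqrt{\Lambda/N}\,t'\le t'/2$. Hence $\log(t'/t)\le1088\sqrt{\Lambda/N}$. Summing over the segments,
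$$k\ge\frac{\sqrt{N/\Lambda}}{1088}\,\log\frac1{32P}=\Omega\bigl(\sqrt N\log(K/N)\bigr).$$
This is $\Omega(F(n,K))$, because $N=\Theta(\min(n,K))$ and $K/N\ge10^5$. ∎

## 6. Comparison with the least-squares correction

The least-squares correction of [18, section 4] restores the primal and dual equations with $\|\Delta x\|$ and $\|\Delta s\|$ minimal. We show that it loses exactly one power of $\mathcal C$ for perturbations of $b$ and of $A$.

**Proposition 6.1.** *Let $(x,y,s)$ be strictly feasible with $x^Ts\le\|d\|$, and let $\delta_A\le1/(2\mathcal C)$. The least-squares correction satisfies*
$$\max\bigl(\|\Delta x/x\|_\infty,\|\Delta s/s\|_\infty\bigr)=O\!\left(\frac{\|d\|\,(\mathcal C^2\delta_c+\mathcal C^3\delta_b+\mathcal C^4\delta_A)}{\min_jx_js_j}\right).$$

*Proof.* Scale so that $\|d\|=1$. The smallest singular value of $A$ is at least $\rho(d)$ [18, (2.5)], so that of $A+\Delta A$ is at least $1/(2\mathcal C)$. Therefore
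$$\|\Delta x\|\le2\mathcal C(\delta_b+\delta_A\|x\|),\qquad \|\Delta s\|\le\delta_c+\delta_A\|y\|.$$
The quantity to be bounded is at most $\max(\|\Delta x\|\|s\|,\|\Delta s\|\|x\|)/\min_jx_js_j$, and $\|s\|\le1+\|y\|$. By Lemma 2.1, $\|x\|$ and $\|y\|$ are $O(\mathcal C^2)$, and their product is $O(\mathcal C^3)$. ∎

The exponent of $\delta_c$ cannot be lowered, by Theorem 3.1 with $k=1$. For the other two, let $\kappa\ge8$ and $\eta=1/\kappa$, and consider
$$\min\ -x_1\quad\text{s.t.}\quad \eta x_1+x_2=2,\quad \eta^2x_1+x_3+x_4=\eta,\quad \eta(x_3-x_4+x_5)=\eta,\quad x\ge0. \tag{6.1}$$

**Proposition 6.2.** *Instance (6.1) has $2\le\|d\|\le3$ and $\kappa\le\mathcal C\le96\kappa$. Let $0<\delta\le\kappa^{-3}$. For a perturbation of $b$ of norm $\delta$, the least-squares correction of a feasible point preserves nonnegativity only if $x^Ts\ge\kappa^3\delta/3$. For a perturbation of $A$ of norm at most $\sqrt2\,\delta$, it does so only if $x^Ts\ge\kappa^4\delta/40$.*

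*Proof.* Take
$$x=\bigl(1,\ 2-\eta,\ \tfrac{\eta-\eta^2}2,\ \tfrac{\eta-\eta^2}2,\ 1\bigr),\qquad y=-\kappa(2,2,1),$$
for which $s\ge e$. With $Et=(0,t_1,t_2/2,t_2/2,\kappa t_3)$, formula (2.2) gives $\rho\ge\eta/32$. The third row of $A$ has norm $\sqrt3\eta$, so $\rho\le\sqrt3\eta$. Since $\|d\|=\|b\|\in[2,3]$, the bounds on $\mathcal C$ follow.

The optimal value is $-\kappa$, so every feasible point satisfies
$$x^Ts\ge\kappa-x_1=\kappa^2(x_3+x_4). \tag{6.2}$$
The third row is orthogonal to the other two. Adding $\delta$ to $b_3$ therefore gives $\Delta x=(\kappa\delta/3)(0,0,1,-1,1)$. Nonnegativity requires $x_4\ge\kappa\delta/3$, and (6.2) proves the first claim.

For the second, let $v=(1,-\eta,-\eta^2/2,-\eta^2/2,0)$, which lies in the null space of $A$. Subtract $\delta v$ from the third row. The new row $\bar a$ is still orthogonal to the other two, so
$$\Delta x=\delta\,(v^Tx)\,\bar a/\|\bar a\|^2 .$$
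We may assume $x^Ts\le\kappa/2$, since otherwise the claim holds. Then $v^Tx\ge x_1-2\ge\kappa/4$. Also $\|\bar a\|^2\le5\eta^2$ and $\bar a_4\le-\eta/2$. Thus $\Delta x_4\le-\kappa^2\delta/40$, and (6.2) completes the proof. ∎

The table lists the powers of $\mathcal C$ in the one-step thresholds, for small perturbations and duality gap at most $\|d\|$.

| Threshold | $\delta_c$ | $\delta_b$ | $\delta_A$ |
|---|---|---|---|
| Least squares, bound in [18] | 2 | 3 | 5 |
| Least squares, exact | 2 | 3 | 4 |
| Newton, bound in [18] (with a factor involving $\chi$) | 2 | 2 | 4 |
| Newton, exact, and optimal among one-segment correction paths | 2 | 2 | 3 |

## 7. Conclusions

In the parameter ranges of section 3, the height that a $k$-step correction path must reach is $\Theta(\Gamma\|d\|/k^2)$ in the worst case. Retreat is therefore unavoidable for these strategies: polynomially many extra steps reduce the required level by only a polynomial factor. For balanced paths, the optimal order of iterations is attained by retreating to a duality gap of order $\Gamma\|d\|$, if that exceeds the target gap, and absorbing the perturbation there in $O(\sqrt n)$ steps.

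Two cases are not settled. Our lower bounds do not cover methods that violate unchanged equations, such as those of [4, 14]. Also, although Theorem 3.1 applies in the one-sided wide neighborhood, Theorem 3.3(b) does not. We therefore do not decide whether the factor $n$ in the long-step iteration estimates of [18] is necessary.
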